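# The breakdown point of kernel regression with a self-tuned trimming parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Ma (2016) tune a Huber kernel smoother against a fraction $q$ of outliers by trimming a fraction $q$ of its residuals. We ask how many adversarially placed response outliers this rule withstands. We assume a symmetric unimodal kernel, a continuous positive design density, and bandwidths that shrink, but not too fast. With Gasser–Müller weights and a random design, the asymptotic breakdown point is exactly $cq$, where $c=0.2534\ldots$, for every such kernel and every bandwidth selector. Beyond it, the entire curve can be sent to infinity. With a regular design or Nadaraya–Watson weights, the breakdown point lies between $2q/5$ and $q/2$, and equals $q/2$ for positive definite kernels. For $q<1/2$ we give a modified rule with the same limit under i.i.d. errors having a positive density. Its breakdown point is $q$, and no rule with that limit stays uniformly bounded under more contamination.

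## 1. Introduction

Kernel regression is commonly protected against outliers by replacing the local mean with a local M-estimator (Härdle and Gasser, 1984). The estimator then needs a bandwidth and a trimming parameter. Their selection has been studied mainly through mean squared error; see Hall and Jones (1990) and Leung (2005).

Zhao and Ma (2016) select the trimming parameter with a different aim. The user names a fraction $q$ of outliers to be resisted, and the parameter is adjusted until that fraction of the data lies outside a band around the fitted curve. Their asymptotic theory treats a fixed truncation function. It leaves open whether the tuned estimator does resist a fraction $q$.

Existing breakdown results do not settle this. Giloni and Simonoff (2005) compute the breakdown point of local least absolute value fits at one evaluation point, where it depends on the kernel and the nearby design. Ghement et al. (2008) treat scale estimators built from consecutive differences, which involve no fitted curve. Zhao and Wan (2023) show that concentrated outliers produce local spikes in a Huber smoother with a prescribed threshold, and they remove the spikes using a Lipschitz bound on the curve.

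A self-tuned threshold adds a feedback effect. Outliers that capture the local fit give large residuals to their clean neighbours. Once there are too many large residuals, the common threshold explodes and protection is lost everywhere. The breakdown point is therefore governed by an extremal problem: how many residuals can a given number of outliers spoil?

We solve this problem for Gasser–Müller weights under a random design. Unlike the pointwise breakdown point, the answer is the same for all symmetric unimodal kernels. For evenly weighted observations we solve it for positive definite kernels, bound it for the others, and show that the kernel can then matter. This second case is a continuous form of the local majority problem on graphs (Bermond et al., 2003), and we adapt the eigenvalue bound for cuts (Mohar and Poljak, 1990) as used for alliances by Rodríguez and Sigarreta (2007). The first case needs a different argument, because the adversary can also exploit the unequal weights. Finally, for $q<1/2$, we modify the rule so that it delivers the nominal resistance.

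## 2. Trimming rules and implementation

We observe $(x_j,y_j)$ with $0\le x_1<\dots<x_n\le1$. Write $K_h(u)=K(u/h)/h$. The midpoints between consecutive design points cut $[0,1]$ into cells $I_1,\dots,I_n$. The Gasser–Müller (GM) weights used by Zhao and Ma, and the Nadaraya–Watson (NW) weights, are
$$
w_j(x,h)\propto\int_{I_j}K_h(x-u)\,du\qquad\text{and}\qquad w_j(x,h)\propto K_h(x-x_j),
$$
normalized to sum to one. With $\psi_k(r)=\max\{-k,\min(r,k)\}$, the estimator $\widehat m(x,h,k)$ is the root $\theta$ of
$$
\sum_j w_j(x,h)\,\psi_k(y_j-\theta)=0. \tag{1}
$$
If the roots form an interval, we take its midpoint. We define the local median $\widehat m(x,h,0)$ as the midpoint of the interval of weighted medians. The *band* at $x$ is $[\widehat m(x,h,k)-k,\ \widehat m(x,h,k)+k]$.

**Proposition 1.** *For nonnegative weights, the bands at $x$ are nested in $k$. They grow continuously from the local median to the whole line.*

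Let $d_i(h)$ be the least $k$ for which $y_i$ lies in the band at $x_i$. For $q\in(0,1)$, the least $k$ that leaves at most a fraction $q$ of the data outside the bands is then
$$
k(h)=\text{the }\lceil(1-q)n\rceil\text{th smallest of }d_1(h),\dots,d_n(h). \tag{2}
$$
This is the rule that Zhao and Ma describe in words. Their displayed step 3(b) instead pairs every response with every fitted value; Remark 2 treats that reading. Their algorithm alternates the trimming rule with cross-validation, so a terminal value has the form $(h^*,k(h^*))$. Our results hold simultaneously for all $h$ in the search range, so the choice of $h^*$ plays no role.

For $q<1/2$ we also propose the following *capped rule*.

1. Split the indices into consecutive blocks $B$ of sizes between $b$ and $2b$, where $b=\lceil\log^3n\rceil$.
2. In each block, solve (1) with equal weights. Let $o_B(k)$ be the fraction of the block's responses outside the resulting band.
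3. Set
$$
\widetilde k=\min\Big\{k\ge0:\ \sum_B|B|\min\{o_B(k),\tfrac12\}\le qn\Big\}. \tag{3}
$$

By Proposition 1, the sum in (3) is nonincreasing and right-continuous in $k$. The cap ensures that a captured block is charged no more than the number of outliers needed to capture it.

## 3. Breakdown properties

We use the following conditions.

**C1** $K$ is a bounded even probability density, positive on $(-1,1)$, zero outside $[-1,1]$, and nonincreasing on $[0,1]$.

**C2** Bandwidths range over $H_n=[h_n^-,h_n^+]$, where $h_n^+\to0$ and $nh_n^-/\log^3n\to\infty$.

**C3** $g$ is a continuous, strictly positive density on $[0,1]$ with distribution function $G$. The design is either *regular*, $x_j=G^{-1}\{(j-\frac12)/n\}$, or *random*, the ordered values of an i.i.d. sample from $g$.

Condition C1 includes the quartic kernel of Zhao and Ma, and C2 is weaker than their bandwidth condition. No model for the responses is needed in Theorems 1–3.

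Call $y$ an *$(\alpha,R)$-sample* if at most $\alpha n$ responses lie outside $[-R,R]$, where $R>0$.

- A rule **resists** $\alpha$ if there is a constant $C$ such that, for all large $n$, it returns a value at most $CR$ for every $R$, every $(\alpha,R)$-sample and every $h\in H_n$.
- A rule **collapses** at $\alpha$ if, for all large $n$, there is a set $E$ of at most $\alpha n$ indices with the following property. For every $y$ and $T$, the responses in $E$ can be changed so that both the selected $k$ and $\inf_{x\in[0,1]}\widehat m(x,h,k)$ exceed $T$ for every $h\in H_n$.

For a random design, "for all large $n$" means on an event that depends only on the design and has probability tending to one. A threshold separating resistance from collapse is also the limit of the finite-sample explosion breakdown point of the selected $k$ under replacement of responses (Donoho and Huber, 1983).

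Define $\tau$ and $c$ by
$$
(1+\tau+\tau^2/2)e^{-\tau}=\tfrac12,\qquad c=(1+\tau)e^{-\tau},
$$
so that $\tau=2.67406\ldots$ and $c=0.25340\ldots$.

**Theorem 1.** *Assume C1–C3, GM weights and a random design. Rule (2) resists every $\alpha<cq$ and collapses at every $\alpha>cq$.*

The constant arises because the longest cells, a fraction $c$ of them, cover half of any stretch of the design. The main work is to show that no arrangement exploiting the shape of the kernel does better.

Let $\kappa(\xi)=\int\cos(\xi u)K(u)\,du$ and $\mu=-\inf_\xi\kappa(\xi)$. Under C1, $K$ is a mixture of centred uniform densities. Since $\sin z/z\ge-1/4$, we have $0\le\mu\le1/4$. The kernel is positive definite exactly when $\mu=0$.

**Theorem 2.** *Assume C1–C3, and either GM weights with a regular design or NW weights with either design. Rule (2) resists every $\alpha<q/\{2(1+\mu)\}$ and collapses at every $\alpha>q/2$.*

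We call the setting of Theorem 1 *uneven* and that of Theorem 2 *even*. Put $c_0=c$ in the former and $c_0=1/2$ in the latter. The next result describes the damage while $k$ remains bounded.

**Theorem 3.** *Assume C1–C3. Uniformly over $(\alpha,R)$-samples and $h\in H_n$, all but $\alpha n/c_0+o(n)$ design points satisfy $|\widehat m(x_i,h,k)|\le R+k$ for every $k$.*

*Conversely, let $\beta<\min(\alpha/c_0,1)$. For large $n$ and any $T$, changing at most $\alpha n$ responses can make $\widehat m(x_i,h,k)\ge T-k$ at more than $\beta n$ design points, for all $h\in H_n$ and all $k$.*

For a random design the $o(n)$ term is in probability. Thus, in the uneven setting, the fraction of the curve that can be destroyed is $\alpha/c$ for $\alpha<cq$. It jumps from $q$ to one as $\alpha$ crosses $cq$.

**Theorem 4.** *Let $q<1/2$.*

*(a) For $0<\alpha<q$, every $(\alpha,R)$-sample satisfies $\widetilde k\le 2qR/(q-\alpha)$.*

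*(b) Assume C1–C3 and $y_j=m(x_j)+\epsilon_j$. Here $m$ is continuous, and the errors are i.i.d., independent of the design, with an everywhere positive density. There is a constant $k_q>0$, depending only on $q$ and the error law, such that $\widetilde k\to k_q$ and $\sup_{h\in H_n}|k(h)-k_q|\to0$ in probability.*

*(c) No rule that converges in probability to $k_q$ under every model in (b) resists any $\alpha>q$.*

Part (b) needs neither symmetry nor moments.

**Remark 1.** Theorems 1 and 2 also hold when $k$ is a fixed positive multiple of the $\lceil(1-q)n\rceil$th smallest absolute residual from the local median. In particular, the median absolute residual has explosion breakdown point $c/2\approx0.127$ in the uneven setting. In the even setting with a positive definite kernel, it has $1/4$.

**Remark 2.** Suppose $k$ is instead the least value that puts $y_i$ in the band at $x_t$ for a fraction $1-q$ of all pairs $(t,i)$. The collapse statements in Theorems 1 and 2 remain true.

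**Remark 3.** Suppose each response is contaminated independently with probability $\alpha<\min(q,1/2)$, independently of the design. With probability tending to one, $k(h)$ then stays bounded whatever the contaminating values are. Experiments with evenly scattered outliers will therefore not reveal the smaller thresholds.

All proofs are in Appendix A.

## 4. Examples

For the triangular kernel, $\mu=0$, and the threshold in the even setting is exactly $q/2$. For the quartic kernel,
$$
\kappa(\xi)=15\{(3-\xi^2)\sin\xi-3\xi\cos\xi\}/\xi^5,
$$
which gives $\mu\approx0.0411$. Table 1 evaluates the theorems for this kernel.

**Table 1.** Asymptotic breakdown points with the quartic kernel.

| Nominal $q$ | Rule (2), uneven | Rule (2), even | Capped rule |
|---|---|---|---|
| 10% | 2.5% | 4.8% to 5% | 10% |
| 20% | 5.1% | 9.6% to 10% | 20% |
| 40% | 10.1% | 19.2% to 20% | 40% |

The dependence on the kernel in Theorem 2 cannot be removed.

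**Proposition 2.** *Let $K(u)=7K_0(7u)$, where*
$$
K_0=\tfrac1{44}\big(1_{[-3,3]}+2\cdot1_{[-6,6]}+1_{[-7,7]}\big).
$$
*Take the regular design with $g\equiv1$, GM weights, and $H_n=\{h_n\}$ satisfying C2. Then rule (2) collapses at every $\alpha>31q/64$.*

## 5. Discussion

The fraction of trimmed residuals overstates the fraction of outliers that can be resisted. For positive definite kernels, the clean neighbours of outliers cost a factor of two. GM weights under a random design cost almost another factor of two. This is a robustness counterpart of their familiar variance inflation (Chu and Marron, 1991).

The capped rule removes both losses from the trimming parameter. Combined with NW weights, it confines a contamination fraction $\alpha<q$ to an asymptotic fraction at most $2\alpha$ of the design points.

We have not closed the 4% gap for the quartic kernel in the even setting. Kernels with negative values, bandwidths that do not shrink, and contaminated covariates are also outside our results.

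## Appendix A. Proofs

### A.1. Bands

**Proof of Proposition 1.** Let $V(t)=\sum_jw_j|y_j-t|$. The classical identity $2\psi_k(r)=|r+k|-|r-k|$ turns (1) into
$$
V(\theta-k)=V(\theta+k).
$$
The function $V$ is convex and tends to infinity in both directions. It is constant on the interval $\mathcal M$ of weighted medians and strictly monotone on each side of it.

If $2k\ge|\mathcal M|$, the band is therefore the unique sublevel set of $V$ of length $2k$. If $2k<|\mathcal M|$, it is the interval of length $2k$ centred at the midpoint of $\mathcal M$. These intervals are nested and vary continuously. ∎

**Lemma 1.** *Suppose the responses outside $[-R,R]$ have total weight at most $1/2-\delta$, where $0<\delta\le1/2$. Then the band contains $[-R,R]$ whenever $k\ge R/\delta$.*

**Proof.** All medians lie in $[-R,R]$. The function $V$ is 1-Lipschitz and has slope at least $2\delta$ on $(R,\infty)$. Let the band be $[l,r]$. It contains a median, so $l\le R$. If $l>-R$, then $r>2k-R\ge R$, and
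$$
V(R)+2R\ge V(l)=V(r)>V(R)+4\delta(k-R).
$$
This gives $k<R+R/(2\delta)\le R/\delta$, a contradiction. Hence $l\le-R$, and symmetrically $r\ge R$. ∎

### A.2. The design

Use the blocks of Section 2. Let $\Delta_B$ be the union of the GM cells of block $B$, and let $g_B$ be the value of $g$ at its left endpoint. For NW weights, redefine the cells $I_j$, $j\in B$, by cutting $\Delta_B$ into $|B|$ equal pieces. Put $L_j=|B||I_j|/|\Delta_B|$ for $j\in B$. For an index set $E$, write
$$
\Omega=\bigcup_{j\in E}I_j,\qquad p_B=\frac{|E\cap B|}{|B|},\qquad e_B=\frac{|\Omega\cap\Delta_B|}{|\Delta_B|},\qquad w(E;x,h)=\sum_{j\in E}w_j(x,h).
$$
Let $p(\cdot)$ and $e(\cdot)$ equal $p_B$ and $e_B$ on $\Delta_B$, and vanish outside $[0,1]$. Let $Z$ have density $ze^{-z}$ on $(0,\infty)$. Limits of random quantities are in probability.

**Lemma 2.** *The following hold uniformly over blocks.*

*(a) $ng_B|\Delta_B|/|B|\to1$, and $\max_jL_j=O_p(\log n)$.*

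*(b) In the even setting, $\max_j|L_j-1|\to0$.*

*(c) In the uneven setting, $|B|^{-1}\sum_{j\in B}\phi(L_j)\to \mathrm E\,\phi(Z/2)$ for each Lipschitz $\phi$.*

*(d) If indices enter $E$ independently with probability $\alpha$, independently of the design, then $p_B\to\alpha$ and $e_B\to\alpha$.*

**Proof.** For a regular design, (a) and (b) follow from the mean value theorem and the uniform continuity of $g$. For NW weights, (b) holds by construction.

For a random design, represent $G(x_j)$ as $(\xi_1+\dots+\xi_j)/(\xi_1+\dots+\xi_{n+1})$ with i.i.d. standard exponentials $\xi_j$. Since $\max_j\xi_j=O_p(\log n)$, all GM cells have length $O_p(n^{-1}\log n)$, and $\max_B|\Delta_B|\to0$. The mean value theorem then gives, for the GM cells,
$$
ng_B|I_j|=\{1+o_p(1)\}(\xi_j+\xi_{j+1})/2,
$$
uniformly over $B$ and $j\in B$ with $1<j<n$. The two end cells contribute $O_p(b^{-1}\log n)$ to the block averages and can be ignored.

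Split each block by the parity of $j$. Bernstein's inequality shows that the block average of $\phi\{(\xi_j+\xi_{j+1})/2\}$ deviates from $\mathrm E\,\phi(Z/2)$ by a fixed amount with probability exponentially small in $b$. A union bound gives (a), on taking $\phi$ to be the identity, and then (c).

For (d), the weights $L_j/|B|$ have sum of squares $O_p(\log^{-2}n)$, uniformly in $B$. Apply Hoeffding's inequality conditionally on the design, followed by a union bound. ∎

In the rest of A.2 and in A.3, $o(1)$ terms are bounded by quantities that depend only on the design. They are uniform in $E$ and $h\in H_n$.

The total variation of $K_h$ is $2K(0)/h$, and $\max_B|\Delta_B|=o(h_n^-)$. Hence
$$
\sum_B|\Delta_B|\operatorname*{osc}_{\Delta_B}K_h(x-\cdot)=o(1).
$$
It follows that, uniformly for $x\in[h,1-h]$,
$$
w(E;x,h)=K_h*1_\Omega(x)+o(1)=K_h*e(x)+o(1). \tag{4}
$$
The first equality is exact for GM weights. For NW weights, compare $K_h*1_\Omega(x)$ with $\sum_{j\in E}|I_j|K_h(x-x_j)$, and use $ng(x)|I_j|=1+o(1)$ inside the window.

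The same variation bound shows that $K_h*f$ varies by $o(1)$ on each $\Delta_B$, uniformly over $0\le f\le1$.

Extend $g$ continuously to the line by constants, and write $d\nu=g\,dx$. We shall repeatedly use
$$
g(x)/g(x')=1+o(1)\qquad\text{for }|x-x'|\le h_n^+. \tag{5}
$$

### A.3. How many residuals can be spoiled

Let $c_*=c$ in the uneven setting and $c_*=1/\{2(1+\mu)\}$ in the even setting.

**Lemma 3.** *Fix $\delta\in[0,1/4]$ and let $S=\{i:w(E;x_i,h)\ge1/2-\delta\}$. Uniformly in $E$ and $h\in H_n$,*
$$
c_*|E\cup S|\le|E|+\delta n+o(n).
$$

**Proof.** Let $D$ be the union of those $\Delta_B\subset[h,1-h]$ for which $B$ meets $S$. The blocks not contained in $[h,1-h]$ hold $o(n)$ indices. Put $u=K_h*1_\Omega$. By (4) and Lemma 2(a),
$$
u\ge\tfrac12-\delta-o(1)\quad\text{on }D, \tag{6}
$$
$$
\frac{|E|}n=\int p\,d\nu+o(1),\qquad \frac{|E\cup S|}n\le\nu(D)+\int_{D^c}p\,d\nu+o(1). \tag{7}
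$$

*Even setting.* Put $A=D\setminus\Omega$, $a=\nu(A)$ and $s=\nu(\Omega)$. By Lemma 2(b), (7) becomes $|E|/n=s+o(1)$ and $|E\cup S|/n\le a+s+o(1)$. We may therefore assume $a>0$.

Let $f=\sqrt g\,(a1_\Omega-s1_A)$. Since $1-\kappa\le1+\mu$, Plancherel's theorem gives
$$
\frac12\iint K_h(x-x')\{f(x)-f(x')\}^2dx\,dx'\le(1+\mu)\int f^2=(1+\mu)as(a+s).
$$
Keep only the pairs with one point in $A$ and the other in $\Omega$. By (5) and (6), the left side is at least
$$
\{1-o(1)\}(a+s)^2\int_Au\,d\nu\ge\{\tfrac12-\delta-o(1)\}\,a(a+s)^2.
$$
Thus $\{\frac12-\delta-o(1)\}(a+s)\le(1+\mu)s$. As $a+s\le1$, the claim follows.

*Uneven setting.* Put $v=K_h*1_D$, so that $0\le v\le1$.

*Step 1: little of $v$ lies outside $D$.* By (5), $\int v\,d\nu=\nu(D)+o(1)$. Therefore
$$
\int_{D^c}v^2d\nu\le\int_{D^c}v\,d\nu=\int_D(1-v)\,d\nu+o(1). \tag{8}
$$
Since $-1/4\le\kappa\le1$, we have $\kappa^2\le\frac34\kappa+\frac14$. Apply Plancherel's theorem to $f=\sqrt g\,1_D$, for which $K_h*f=\{1+o(1)\}\sqrt g\,v$. This gives
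$$
\int v^2d\nu\le\tfrac34\int_Dv\,d\nu+\tfrac14\nu(D)+o(1),
$$
or equivalently
$$
\int_{D^c}v^2d\nu\le\int_D(1-v)(v+\tfrac14)\,d\nu+o(1). \tag{9}
$$
Adding $3/7$ of (8) to $4/7$ of (9) yields
$$
\int_{D^c}v^2d\nu\le\frac47\int_D(1-v^2)\,d\nu+o(1). \tag{10}
$$

*Step 2: the number of outliers needed in one block.* For $z>0$ and $0<t\le1$, let
$$
\phi_z(t)=\mathrm E\,(tZ/z-1)_+=(1+2t/z)e^{-z/t},\qquad\phi_z(0)=0.
$$
For every $E$,
$$
\frac{2t}{z}e_B-p_B=\frac1{|B|}\sum_{j\in E\cap B}\Big(\frac{2tL_j}z-1\Big)\le\frac1{|B|}\sum_{j\in B}\Big(\frac{2tL_j}z-1\Big)_+=\phi_z(t)+o(1). \tag{11}
$$
The last step is Lemma 2(c). It is uniform in $t\in[0,1]$, because the average and its limit are both $(2/z)$-Lipschitz in $t$.

The logarithmic derivative of $\phi_z(t)/t^2$ is $(z^2-2t^2)/\{t^2(z+2t)\}$. Hence
$$
\phi_z(t)\le\phi_z(1)\,t^2\qquad\text{whenever }z\ge\sqrt2. \tag{12}
$$
Put $\tau'=(1-c)\tau=1.9964\ldots$, and define
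$$
\gamma=\phi_\tau(1)=0.12055\ldots,\qquad\gamma'=(1-c)\phi_{\tau'}(1)=0.20298\ldots.
$$
The definition of $\tau$ gives $c+\gamma=1/\tau$. Also $\frac47\gamma'<0.12<\gamma$.

*Step 3: summing over blocks.* Apply (11) and (12) with $t$ equal to a value of $v$ on $\Delta_B$. For blocks in $D$ take $z=\tau$. For the others take $z=\tau'$ and multiply by $1-c$. Since $v$ and $g$ vary by $o(1)$ on each block, integration gives
$$
\int_Dp\,d\nu+(1-c)\int_{D^c}p\,d\nu\ \ge\ \frac2\tau\int_\Omega v\,d\nu-\gamma\int_Dv^2d\nu-\gamma'\int_{D^c}v^2d\nu-o(1). \tag{13}
$$
By the symmetry of $K$, (5) and (6),
$$
\frac2\tau\int_\Omega v\,d\nu=\frac2\tau\int_Du\,d\nu+o(1)\ge(c+\gamma)\nu(D)-\delta-o(1).
$$
The right side of (13) is therefore at least
$$
c\,\nu(D)+\gamma\int_D(1-v^2)\,d\nu-\gamma'\int_{D^c}v^2d\nu-\delta-o(1).
$$
By (10), this is at least $c\,\nu(D)-\delta-o(1)$. Rearranging (13), we obtain
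$$
\int p\,d\nu\ge c\Big\{\nu(D)+\int_{D^c}p\,d\nu\Big\}-\delta-o(1),
$$
and (7) completes the proof. ∎

### A.4. Contamination that causes collapse

**Lemma 4.** *Let $n$ be large. Suppose $E$ meets every block, and $W\subset\{2,\dots,n\}$ has more than $qn$ elements. Suppose that, for all $h\in H_n$,*
$$
w(E;x_i,h)>\tfrac12\ \ (i\in W\setminus E),\qquad w(E\cap\{i,\dots,n\};x_i,h)<\tfrac12\ \ (i\in W\cap E). \tag{14}
$$
*Then $E$ has the property required for the collapse of rule (2).*

**Proof.** Let $R=\max_j|y_j|$ before contamination. Replace $y_j$ by $jM$ for $j\in E$, where $M>R$.

If $i\in W\setminus E$, the local median at $x_i$ is at least $M$. If $i\in W\cap E$, it is at most $(i-1)M$. In both cases it is at distance at least $M-R$ from $y_i$. The band contains the local median and has length $2k$, so $d_i(h)\ge(M-R)/2$ for all $i\in W$. Hence $k(h)\ge(M-R)/2$ for all $h\in H_n$.

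The set $E$ meets every block, and every $\Delta_B$ has length below $h_n^-/2$. Since $K(1/2)>0$, there is $\omega_n>0$ with $w(E;x,h)\ge\omega_n$ for all $x\in[0,1]$ and $h\in H_n$. At $\theta=T$, where $0<T<M$, the left side of (1) is at least
$$
\omega_n\min(k,M-T)-(R+T).
$$
For $k=k(h)$ and $M$ large enough, this is positive. The left side of (1) is nonincreasing in $\theta$, so every root exceeds $T$. ∎

**Construction.** Let $\beta\in(0,1)$ and $\alpha>c_0\beta$. Choose compact intervals $J'\subset\operatorname{int}J$ and $J\subset(0,1)$, and a number $p_0\in(c_0,1)$, such that $\nu(J')>\beta$ and $p_0\nu(J)<\alpha$. In each block with $\Delta_B\subset J$, select indices as follows.

- In the even setting, select any $\lceil p_0|B|\rceil$ indices, and put $\rho=p_0$.
- In the uneven setting, let $z\in(0,\tau)$ solve $(1+z)e^{-z}=p_0$. Select the indices with $L_j>z/2$, and put $\rho=\mathrm E\{(Z/2)1_{Z>z}\}=(1+z+z^2/2)e^{-z}$.

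In both cases $1/2<\rho<1$. Form $E$ by adding one index from every block.

By Lemma 2, $p_B\to p_0$ and $e_B\to\rho$ uniformly over the blocks in $J$. In the uneven setting this uses upper and lower Lipschitz approximations, which suffice because $Z$ has a continuous law. Thus $|E|/n\to p_0\nu(J)<\alpha$.

Let $W=\{i:x_i\in J'\}$, so that $|W|/n\to\nu(J')>\beta$. By (4) and the symmetry of $K$, uniformly over $i\in W$ and $h\in H_n$,
$$
w(E;x_i,h)\to\rho>\tfrac12,\qquad w(E\cap\{i,\dots,n\};x_i,h)\to\rho/2<\tfrac12. \tag{15}
$$

### A.5. Proofs of the breakdown results

**Proof of Theorems 1 and 2.** Collapse follows from the construction with $\beta=q$ and Lemma 4.

For resistance, let $\alpha<c_*q$, $\delta=(c_*q-\alpha)/2$ and $E=\{j:|y_j|>R\}$. By Lemma 3, $|E\cup S|<qn$ for large $n$, simultaneously for all $(\alpha,R)$-samples and all $h\in H_n$. By Lemma 1, $d_i(h)\le R/\delta$ for $i\notin E\cup S$. Hence $k(h)\le R/\delta$. ∎

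**Proof of Theorem 3.** Take $E=\{j:|y_j|>R\}$ and $\delta=0$. For $i\notin S$ the local median lies in $[-R,R]$, so $|\widehat m(x_i,h,k)|\le R+k$.

In the uneven setting, Lemma 3 gives $|S|\le\alpha n/c+o(n)$. In the even setting, (5) and (6) give
$$
\{\tfrac12-o(1)\}\nu(D)\le\int u\,d\nu=\nu(\Omega)+o(1),
$$
so $|S|\le2\alpha n+o(n)$.

For the converse, use the construction and set all responses in $E$ equal to $T$. By (15), the local median equals $T$ throughout $W$. ∎

**Proof of the remarks.** For Remark 1, the absolute residual from the local median is at most $2d_i(h)$, which gives resistance. The proof of Lemma 4 bounds these residuals below by $M-R$ on $W$, which gives collapse.

For Remark 2, use the construction with $\beta=q$ and the contaminating values of Lemma 4. If $t\in W$ and $k<(M-R)/2$, then by (15) the band at $x_t$ contains a point at least $M$, and hence at most one response. The number of pairs inside the bands is at most $(n-|W|)n+|W|$, which is below $(1-q)n^2$ for large $n$. The selected $k$ is therefore at least $(M-R)/2$, and the last paragraph of the proof of Lemma 4 applies.

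For Remark 3, Lemma 2(d) and (4) give $w(E;x,h)\to\alpha$ uniformly for $x\in[h,1-h]$ and $h\in H_n$. Apply Lemma 1 with $\delta=(1/2-\alpha)/2$ to the $(1-\alpha-o(1))n$ clean points in that interval. ∎

**Proof of Proposition 2.** Let $P_0=([0,1]\cup[3,6])+8\mathbb Z$. The function $K_0*1_{P_0}$ is symmetric about $1/2$ and linear between integers. The lengths of $P_0\cap[s-r,s+r]$ for $r=3,6,7$ are $(2,7,7)$ at $s=1$, $(3,6,8)$ at $s=2$, and $(4,6,7)$ at $s=3$. Hence $K_0*1_{P_0}=23/44$ on $[-2,3]+8\mathbb Z$.

Remove $[0,1/8)+8\mathbb Z$ from $P_0$ to obtain a set $P$ of density $31/64$. Since $\sum_lK_0(s+8l)\le7/44$,
$$
K_0*1_P\ge(23-7/8)/44>1/2\qquad\text{on }P^c\subset[-2,3]+8\mathbb Z.
$$
Every interval of length 7 meets $P^c$ in length greater than 3. The part of $P$ in any right half-window therefore has $K_0$-weight at most $1/2-3/44$.

Choose $J'$ and $J$ as in the construction, now with $|J'|>q$ and $31|J|/64<\alpha$. Let $E$ consist of the $j$ with $x_j\in J$ and $7x_j/h_n\in P$, together with one index from each block. Since $h_n\to0$ and $nh_n\to\infty$, we have $|E|/n\to31|J|/64$. The added indices have weight $o(1)$ by (4), so the two bounds above give (14) for $W=\{i:x_i\in J'\}$. Apply Lemma 4. ∎

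### A.6. Proof of Theorem 4

(a) Put $\delta=(q-\alpha)/(2q)$ and $k=R/\delta$. Let $\alpha_B$ be the fraction of responses in block $B$ outside $[-R,R]$. If $\alpha_B\le1/2-\delta$, Lemma 1 gives $o_B(k)\le\alpha_B$. Otherwise $1/2<\alpha_B/(1-2\delta)$. The sum in (3) is thus at most $\alpha n/(1-2\delta)=qn$, and $\widetilde k\le R/\delta$.

(b) Let $F$ be the error distribution function, and let $\theta_k$ be the root of the strictly decreasing function $\theta\mapsto\mathrm E\,\psi_k(\epsilon-\theta)$. Apply the proof of Proposition 1 to the strictly convex function $V(t)=\mathrm E(|\epsilon-t|-|\epsilon|)$. It shows that
$$
\pi(k)=\Pr(|\epsilon-\theta_k|>k)
$$
decreases strictly and continuously from 1 to 0. Define $k_q$ by $\pi(k_q)=q$.

Apply Lemma 2(d) and (4) to the sets $\{j:\epsilon_j\le t\}$. The empirical distribution functions of the errors within blocks converge to $F$, uniformly over blocks. So do the versions with weights $w_j(x,h)$, uniformly over $h\in H_n$ and $x\in[h,1-h]$. Monotonicity and the continuity of $F$ make both convergences uniform in $t$.

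Fix $k>0$. Since $m$ is uniformly continuous and $\psi_k$ is bounded and Lipschitz, $\widehat m(x,h,k)-m(x)\to\theta_k$ uniformly over the same range. The same holds for the block fits. Hence $o_B(k)\to\pi(k)$ uniformly in $B$, and $n^{-1}\#\{i:d_i(h)>k\}\to\pi(k)$ uniformly in $h$.

Because $q<1/2$, both $\pi(k)$ and $\min\{\pi(k),1/2\}$ exceed $q$ for $k<k_q$ and are below $q$ for $k>k_q$. Monotonicity in $k$ gives both limits.

(c) Suppose a rule resists $\alpha>q$ with constant $C$. Take $m=0$ and a positive error density with $q<\Pr(|\epsilon|>1)<\min(\alpha,1)$. Spread the mass outside $[-1,1]$ so thinly that every interval of length $2C$ has probability below $1-q$. Then $k_q>C$. With probability tending to one, however, the data form an $(\alpha,1)$-sample and the rule returns at most $C$. It therefore cannot converge to $k_q$. ∎
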